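\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Matrix Completion with Mixed Data Types and Short Rows:\\
A Sharp $\log\log n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A table with mixed data types usually has many rows and few observed entries
in each. Guarantees for low rank exponential family models then stall, because
every row brings its own parameters. We show that the column loadings escape
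this obstruction. For any mixture of types, with $n$ rows and non-uniform
sampling probabilities of order $p$, generic loadings can be recovered with
squared error of order $1/(np)$, as if the row factors were known. It is enough
that a row has order $\log\log n$ observed entries. We also locate the
threshold exactly. Suppose that the rank is $r$, that $s<r$ columns hold
continuous or count data, and that the other columns can take $M$ joint values.
A nearly parametric rate is attainable when $M\ge(\log n)^{r-s+\eps}$, and no
polynomial rate is attainable when $M\le(\log n)^{r-s-\eps}$.
\end{abstract}

\section{Introduction}

Matrix completion estimates a low rank matrix from a part of its entries. For
binary, count and other non-Gaussian data, low rank is imposed on the natural
parameters of an exponential family \cite{davenport,caizhou,lafond}. Alaya and
Klopp \cite{alaya} let the family change from column to column. Sun and Wells
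\cite{sun} studied this mixed model with a combined max norm and nuclear norm
penalty, and Chen and Li \cite{chenli} proved entrywise consistency. For an
$n\times d$ table of fixed rank sampled at rate $p$, the best bounds on the mean
squared error have order $1/(np)+1/(dp)$.

Surveys, health records and other mixed tables are tall, so the second term
dominates and more rows do not reduce it. For the whole matrix
$\Theta=UV^{T}$ this is unavoidable, since a row of $U$ enters only about $dp$
observations. The loadings $V$ are different. They describe how the variables
relate, they are what one carries over to a new row, and each of their rows
enters about $np$ observations. The errors in $U$ nevertheless bias the
estimate of $V$. This is the incidental parameter problem of Neyman and Scott
\cite{neyman}.

When the mean matrix itself has low rank, second moments remove the bias, and
two entries per row suffice \cite{cao,zhang}. Conditioning on a sufficient
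statistic removes it when the statistic has ties or Gaussian components
\cite{andersen,lindsay,stefanski}. Neither device applies to discrete columns
with generic loadings. There, the theory of the joint likelihood
\cite{cfw,wang} and bias corrections of fixed order \cite{waterman,dj,bjw}
reach the parametric rate when the row length grows as a power of $n$. Dhaene
and Weidner \cite{dw} study iterated corrections for discrete panels, in which
identification can fail at a fixed row length \cite{chamberlain}. We know of no
earlier result that determines how long the rows have to be.

The question of this article is how many entries per row, and of which types,
are needed to learn the column space of $V$. We require that
\begin{enumerate}
\item the row factors follow no prescribed distribution, and
\item the sampling probabilities are unknown and may depend on $\Theta$.
\end{enumerate}
The answer is summarized below and stated precisely in Section~\ref{sec:theory}.

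\begin{thm}[Informal]
Fix the rank $r$ and draw the rows of $V$ from a bounded density.
\begin{enumerate}
\item For any mixture of types, if $dp\ge C\log\log(np)$, an explicit algorithm
has squared error $O(1/(np))$.
\item Let $p$ be fixed and $d$ large. Suppose that $s<r$ columns are continuous
or counts, and that the others take $M$ joint values. Squared error
$n^{-1+\eps}$ is attainable if $M\ge(\log n)^{r-s+\eps}$. Every estimator has
worst case error $n^{-o(1)}$ if $M\le(\log n)^{r-s-\eps}$.
\end{enumerate}
\end{thm}

For a binary table the transition is at $d=(1+o(1))\,r\log_2\log n$. Part 2
also gives an exchange rate between types: one continuous or count column is
worth $\log_2\log n$ binary columns.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} describes
the model and the estimating function. The results are in
Section~\ref{sec:theory} and the algorithm is in Section~\ref{sec:algo}.
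Appendix A contains the main proofs and Appendix B the supporting lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exponential Family}

The type of column $j$ is a probability measure $h_j$ on $\R$. Its
log-partition function is $G_j(\theta)=\log\int e^{\theta x}h_j(dx)$, and
$\hat h_j$ denotes its characteristic function. An entry with natural parameter
$\theta$ has law $e^{\theta x-G_j(\theta)}h_j(dx)$. Known offsets are absorbed
into $h_j$.

\begin{example}\label{ex:types}
Call a type \emph{finite} if its support is $\{0,\dots,M_j-1\}$ with $M_j\ge2$.
Call it a \emph{count} type if it is supported on the nonnegative integers and
$h_j(\{x\})\ge(x+2)^{-C(x+1)}$ for some $C$. Call it \emph{continuous} if it
has a density that is at least $e^{-Cx^2}$ on $[1,\infty)$. These classes
contain, respectively, the Bernoulli and binomial, the Poisson and negative
binomial, and the Gaussian and Gamma families.
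\end{example}

If a row $x$ has natural parameters $Vu$, then $V^Tx$ is sufficient for $u$. The
next quantity measures the resolution down to which this statistic looks
continuous. It is a version of Cram\'er's condition and of the least common
denominator of Rudelson and Vershynin \cite{rv}.

\begin{defn}
Fix $\alpha>0$. The \emph{Cram\'er radius} $\Lambda(V)$ of a matrix with rows
$v_1,\dots,v_d\in\R^r$ is the supremum of those $\Lambda\ge1$ for which
\[
\frac1d\sum_{j=1}^d\bigl(1-|\hat h_j(\xi\cdot v_j)|^2\bigr)\ge\alpha
\qquad\text{whenever }1\le|\xi|<\Lambda .
\]
\end{defn}

\subsection{Matrix Norms}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator
and Frobenius norms. The max norm $\|A\|_{\max}$ is the least value of
$\max_i|a_i|\max_j|b_j|$ over factorizations $A_{ij}=a_i\cdot b_j$. By
Grothendieck's inequality, its unit ball lies in twice the convex hull of the
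rank one sign matrices \cite{srebro}.

Loadings are defined only up to a change of basis in $\R^r$. With $P_V$ the
orthogonal projection onto the column space of $V$, our loss is
\[
D(W,V)=\|P_W-P_V\|_F^2 .
\]
If $W$ and $V$ have rank $r$, then $D(W,V)\le2\|W-V\|_F^2/\sigma_r(V)^2$.

\section{Model Specification}\label{sec:model}

\subsection{Set up and assumptions}

The entry $X_{ij}$ has type $h_j$ and natural parameter
$\Theta_{ij}=u_i\cdot v_j$, where $u_i,v_j\in\R^r$ are deterministic. It is
observed with probability $\pi_{ij}$. All entries and observation indicators
are independent.

\begin{assumption}\label{a:sample}
$p\le\pi_{ij}\le\kappa p$ for all $i,j$.
\end{assumption}
\begin{assumption}\label{a:curv}
$0<L_\gamma^2\le G_j''\le U_\gamma^2$ on $[-\gamma,\gamma]$ for all $j$.
\end{assumption}
\begin{assumption}\label{a:factor}
$|u_i|\le\gamma$, $|v_j|\le1$, and $n^{-1}\sum_iu_iu_i^T\succeq\lambda I$ with
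$\lambda>0$.
\end{assumption}

The letters $c,C$, with or without subscripts, denote positive constants that
depend only on $r,\kappa,\gamma,L_\gamma,U_\gamma,\lambda,\alpha$ and a fixed
error probability $\delta$. Estimators may use these parameters and $p$, but
not the $\pi_{ij}$.

\subsection{Estimation Procedure}\label{sec:score}

\paragraph{Reduction to signs.}
For each observed entry draw an independent $X'_{ij}\sim h_j$, and put
\[
t_{ij}=|X_{ij}-X'_{ij}|/2,\qquad Y_{ij}=\operatorname{sign}(X_{ij}-X'_{ij}).
\]
If the entry is missing, or $t_{ij}\notin(0,T]$ for a suitable constant $T$, set
$t_{ij}=0$ and let $Y_{ij}$ be a fair sign. Whatever the type,
\begin{equation}\label{eq:sign}
\P(Y_{ij}=y\mid t_{ij})\propto\exp(y\,t_{ij}\Theta_{ij}),\qquad y=\pm1 .
\end{equation}
This is the pairwise conditioning of Liang and Qin \cite{liang}, which was
applied to matrix completion in \cite{li}.

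\paragraph{Corrected score.}
Fix a candidate $W$ with rows $w_j$ and a degree $m$. Put
$k=\lceil C_1\log m\rceil$ and assume $k\le dp$. For a given row $i$, assign to
the columns independent uniform labels from $\{1,\dots,L\}$, where
$L=\lfloor dp/k\rfloor$. A \emph{block} $J$ consists of the columns that have a
given label and $t_{ij}>0$. Discard it if $|J|>8\kappa k$. Otherwise put
\[
z_j=t_{ij}w_j,\qquad S(y)=\sum_{j\in J}z_jy_j\quad(y\in\{\pm1\}^J).
\]
Partition $\R^r$ into a grid of cubes of side $1/k$. Consider the functions
$f(S(y))$ in which $f$ is a polynomial of degree at most $m$ on each cube. Let
$\Pi$ be the orthogonal projection onto them, for counting measure on
$\{\pm1\}^J$. With $\bar S$ the center of the cube containing $S$, let
\[
\psi_j=y_j-\Pi y_j,\qquad
\hat u\in\operatorname*{argmax}_{|u|\le B}
\Bigl\{u\cdot\bar S-\sum_{j\in J}\log\cosh(z_j\cdot u)\Bigr\},
\]
where $B$ is a constant and one maximizer is chosen for each cube. The
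\emph{corrected score} $g\in\R^{d\times r}$ has $j$th row $t_{ij}\psi_j\hat u$,
evaluated at the observed signs of the block containing $j$. Its remaining rows
are zero.

Replacing $\Pi$ by conditional expectation given $S$ would give a conditional
score \cite{lindsay}. That score vanishes for generic $W$, because $S$
determines $y$. Projection on polynomials in a sufficient statistic goes back to
Waterman and Lindsay \cite{waterman}. The new point is that the degree may be
exponentially large in the block size. Such polynomials remove $u_i$ up to an
error $e^{-m}$, and are still too coarse to decode $y$ from $S$.

\section{Theoretical Properties}\label{sec:theory}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{a:sample}--\ref{a:factor}, let $m_*$ be an integer with
\[
C\le m_*\le\min\{\Lambda(V),\,e^{dp},\,np\}^{c}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg}
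satisfies
\[
D(\widehat V,V)\le C\Bigl(\frac1{np}+e^{-m_*}\Bigr).
\]
In particular, the choice $m_*=\lceil\log(np)\rceil$ gives
$D(\widehat V,V)\le C/(np)$ provided that $np\ge C$, $dp\ge C\log\log(np)$ and
$\Lambda(V)\ge(\log np)^C$.
\end{thm}

The rate $1/(np)$ is that of regressing each column on a known $U$. The
condition on $\Lambda(V)$ is automatic for typical loadings. We speak of the
\emph{generic setting} when the types come from a fixed finite list satisfying
Assumption~\ref{a:curv}, and $v_1,\dots,v_d$ are drawn independently from a
fixed bounded density on the unit ball. Constants may then depend on the list
and on the density.

\begin{prop}\label{prop:generic}
In the generic setting there are $\alpha,c>0$ such that, for large $d$,
$\Lambda(V)\ge e^{cd}$ with probability at least $1-e^{-cd}$.
\end{prop}

The software of \cite{sun} tries to detect the types from the data. For the
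loadings this step can be omitted.

\begin{cor}\label{cor:unknown}
Suppose also that the centered empirical covariance of the $u_i$ is at least
$\lambda I$. Then Theorem~\ref{thm:upper} holds, with $p^2$ in place of $p$, for
an estimator that does not know the types $h_j$.
\end{cor}

The last result shows that the order $\log\log n$ cannot be improved, and gives
the exact threshold.

\begin{thm}\label{thm:sharp}
In the generic setting, let $s<r$ columns be of count or continuous type, and
let the others be finite, with $M=\prod_jM_j$ joint values. Fix $s$,
$p\in(0,1]$, $\eps\in(0,1/r)$ and $\lambda\le\gamma^2/(8r)$, and let
$d\to\infty$. There is a constant $n_0$ with the following properties.
\begin{enumerate}
\item[(a)] There is an estimator for which, with probability $1-o(1)$ over $V$,
the following holds. If $n\ge n_0$, $\log n\le M^{1/(r-s)-\eps}$, and $U,\pi$
satisfy Assumptions \ref{a:sample} and \ref{a:factor}, then
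\[
\P\bigl\{D(\widehat V,V)\le n^{-1+\eps}\bigr\}\ge1-\delta .
\]
\item[(b)] Take any $n=n(d)\ge n_0$ and any estimator. With probability
$1-o(1)$ over $V$, there is a $U$ satisfying Assumption~\ref{a:factor} such
that, under uniform sampling,
\[
\P\bigl\{D(\widehat V,V)\ge\exp(-M^{1/(r-s)+\eps})\bigr\}\ge1/3 .
\]
\end{enumerate}
\end{thm}

The bound in (b) does not depend on $n$ and includes fully observed tables. It
comes from distinct loadings that generate exactly the same law of a row.

\section{Algorithm Framework}\label{sec:algo}

A max norm estimate in the style of \cite{caizhou} provides a rough start. We
then follow the corrected score, raising the degree as the estimate improves.

\begin{algo}\label{alg}
The input is the array $(t_{ij},Y_{ij})$ and the final degree $m_*$.
\begin{enumerate}
\item Split the rows at random into two halves. On the first half compute
\[
\widehat\Theta\in\operatorname*{argmin}_{\|A\|_{\max}\le\gamma}
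\sum_{i,j}\bigl\{\log\cosh(t_{ij}A_{ij})-Y_{ij}t_{ij}A_{ij}\bigr\}.
\]
Let $W_0$ be $\sqrt d$ times the matrix of its $r$ leading right singular
vectors, and set $W=W_0$.
\item Draw $\lfloor\lambda n/(8\gamma^2)\rfloor$ rows of the second half, in
random order and without replacement. Reserve half of them for the last stage
below, and share the rest equally among the other stages.
\item For each $m=m_0,2m_0,4m_0,\dots$ below $m_*$, and finally for $m=m_*$, run
the following stage. With $W$ the current estimate, fix the convex set
\[
\mathcal K=\bigl\{W':\ W_0^TW'=dI,\ \ \max_j|w'_j|\le B,\ \
\|W'-W\|_F\le m^{-4}\sqrt d\bigr\}.
\]
Stop if it is empty. Otherwise move $W$ into $\mathcal K$, and at the $l$th row
of the stage update
\[
W\leftarrow\operatorname{proj}_{\mathcal K}
\Bigl(W+\frac{g}{c_1p\,(l+1)}\Bigr),
\]
where $g$ is the corrected score of that row at $W$ with degree $m$.
\item Output $\widehat V=W$.
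\end{enumerate}
\end{algo}

The constants $T,B,C_1,c_1,m_0$ are chosen in the proof. A block has at most
$2^{8\kappa k}\le m^C$ sign patterns. For $m_*=\lceil\log(np)\rceil$ the
algorithm therefore consists of convex programs of polynomial size and least
squares problems of polylogarithmic size.

\section{Concluding Remarks}

The usual error bounds for mixed tables depend on the types only through
curvature constants. With short rows the types also determine whether a
polynomial rate is possible, through the comparison of $M$ with
$(\log n)^{r-s}$.

Several questions remain. We have treated the rank as a constant.
Theorem~\ref{thm:upper} does not cover discrete tables whose loadings lie near a
coarse lattice. The estimator that reaches the exact threshold in
Theorem~\ref{thm:sharp}(a) is a minimum distance estimator, and we do not claim
that it is efficiently computable. Algorithm~\ref{alg} is shown to reach the
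threshold only up to a constant factor in $d$.

\section*{Appendix A: Theoretical Results}

\subsection*{Proof of Theorem \ref{thm:upper}}

Take $T$ and the measures $\nu_j$ from Lemma~\ref{lem:sign}, and put
\[
\Psi_W(\xi)=\frac1d\sum_j\int\sin^2(t\,\xi\cdot w_j)\,\nu_j(dt).
\]
We use twice the following consequence of $\sin^2(Nx)\le N^2\sin^2x$, applied
with $N=\lceil1/|\xi|\rceil$:
\begin{equation}\label{eq:small}
\parbox{0.8\textwidth}{if a nonnegative mixture of functions $\sin^2(\xi\cdot z)$
is at least $a$ for $1\le|\xi|\le2$, then it is at least $a|\xi|^2/4$ for
$|\xi|\le1$.}
\end{equation}
Applied to $\Psi_V$, this gives $V^TV\succeq cdI$ and
$\Psi_V(\xi)\ge c\min(1,|\xi|^2)$ for $|\xi|<\Lambda(V)$.

\paragraph{The initial estimate.}
By Chebyshev's inequality, with probability $1-O(1/n)$ each half of the rows has
$\sum u_iu_i^T\succeq(\lambda n/4)I$. Condition on such a split, and let
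$\Theta$ refer to the first half. It is feasible in step 1. Since
$\E t_{ij}^2\ge cp$, the expected objective at a feasible $A$ exceeds that at
$\Theta$ by at least $cp\|A-\Theta\|_F^2$. Symmetrization, contraction and
Grothendieck's inequality bound the expected uniform deviation of the objective
by
\[
C\,\E\max_{a,b}\sum_{i,j}\sigma_{ij}t_{ij}a_ib_j\le C\sqrt{(n+d)\,pnd},
\]
where $a,b$ range over sign vectors and the $\sigma_{ij}$ are fair signs. Hence
\[
\E\|\widehat\Theta-\Theta\|_F^2\le Cnd\,\{1/(np)+1/(dp)\}^{1/2}.
\]
The best rank $r$ approximation of $\widehat\Theta$ is within
$2\|\widehat\Theta-\Theta\|_F$ of $\Theta$, and $\sigma_r(\Theta)\ge c\sqrt{nd}$.
So $D(W_0,V)$ is below any prescribed constant with probability $1-\delta/4$,
once $np$ and $dp$ are large. The hypothesis on $m_*$ ensures this.

On that event $A=(W_0^TV/d)^{-1}$ and $A^{-1}$ are bounded. Replace $V$ by
$V_*=VA$ and $u_i$ by $A^{-1}u_i$, and let $B$ bound the new row norms. Then
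\begin{equation}\label{eq:gauge}
W_0^TV_*=dI,\qquad\|V_*-W_0\|_F\le m_0^{-4}\sqrt d,\qquad
\Psi_{V_*}(\xi)\ge c\quad(1\le|\xi|\le m_*^2).
\end{equation}
The middle bound follows from $V_*-W_0=(I-P_{W_0})V_*$. Neither $B$ nor $c$
depends on $m_0$.

\begin{prop}\label{prop:drift}
Let $m_0\le m\le m_*$, $W_0^TW=dI$ and $\max_j|w_j|\le B$. Suppose that
$\Delta=V_*-W$ has $\|\Delta\|_F\le2m^{-4}\sqrt d$. For a row with parameters
$V_*u$, $|u|\le B$,
\[
\E\langle g,\Delta\rangle\ge cp|\Delta u|^2-o(1)\,p\|\Delta\|_F^2
-Cp\sqrt d\,e^{-m}\|\Delta\|_F,\qquad\E\|g\|_F^2\le Cpd .
\]
Here $o(1)\to0$ as $m\to\infty$, uniformly in everything else.
\end{prop}

\begin{proof}
Fix a label. Let $\tau_j=t_{ij}$ if column $j$ has that label and $\tau_j=0$
otherwise. Put $q=p/L$, so that $k\le qd\le2k$. The $\tau_j$ are independent,
$\P(\tau_j>0)\le\kappa q$, and the law of $\tau_j$ dominates $cq\nu_j$. With
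$\Delta_j$ the rows of $\Delta$, write
\[
N_1=\sum_j\tau_j|\Delta_j|,\qquad N^2=\sum_j\tau_j^2|\Delta_j|^2 .
\]
Then $\E N^2\le Cq\|\Delta\|_F^2$. Since $q\sum_j|\Delta_j|\le4km^{-4}$, for any
fixed $C$ we have
\begin{equation}\label{eq:expmom}
\E[e^{CN_1}\mid\tau_j]\le C'\qquad\text{for every }j .
\end{equation}

\emph{Step 1: good blocks.} Call the block good if
\begin{enumerate}
\item[(i)] $|J|\le8\kappa k$;
\item[(ii)] $\sum_j\sin^2(\xi\cdot z_j)\ge ck\min(1,|\xi|^2)$ for all
$|\xi|\le m^2$;
\item[(iii)] the terms of $N_1$ other than a largest one sum to at most $1/k$.
\end{enumerate}
We claim that $\P(\text{not good}\mid\tau_j)=o(1)$ for every $j$. Chebyshev's
inequality handles (i). Markov's inequality for
$\sum_{l\ne j}\tau_l|\Delta_l|$ handles (iii). For $1\le|\xi|\le m^2$ we have
$|\Psi_W(\xi)-\Psi_{V_*}(\xi)|\le2Tm^{-2}$. By \eqref{eq:gauge} and Chernoff's
bound, $\sum_{l\ne j}\sin^2(\xi\cdot z_l)\ge ck$ except with probability
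$e^{-ck}$. Under (i) the sum is $Ck$-Lipschitz in $\xi$, so a union bound over
$Cm^{2r}$ points suffices when $C_1$ is large. The range $|\xi|\le1$ follows
from \eqref{eq:small}. This proves the claim. Note that (ii) implies
$\sum_jz_jz_j^T\succeq ckI$.

\emph{Step 2: removing the row factor.} Condition on $\tau$ and suppose that the
block is not discarded. Let $P$ be the law of independent signs with natural
parameters $z_j\cdot u$, means $\mu_j$ and variances $\sigma_j^2\ge c$. The true
law $P_*$ has parameters $z_j\cdot u+b_j$, where $b_j=\tau_j\Delta_j\cdot u$.
Norms of functions refer to $P$.

Let $P'$ give each cube the same mass as $P$, spread uniformly over the patterns
whose $S$ lies in that cube. Since $\Pi$ acts on each cube separately, it is
also an orthogonal projection in $L^2(P')$. On each cube,
\begin{equation}\label{eq:flat}
dP/dP'=\text{constant}\cdot e^{u\cdot(S-\bar S)}=1+O(1/k).
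\end{equation}
Thus $\Pi$ is bounded on $L^2(P)$. It fixes constants, so the vector
$F=\sum_j\tau_j\psi_j\Delta_j$ has $\|F\|_2\le CN$.

The block contributes $H=\E_{P_*}[\hat u\cdot F]$ to
$\E[\langle g,\Delta\rangle\mid\tau]$. By Taylor's theorem, the density in
\eqref{eq:flat} is within $e^{-m}$ of a polynomial in $S$ of degree $m$ on each
cube. Also $\hat u$ is constant on cubes. Orthogonality in $L^2(P')$ gives
\begin{equation}\label{eq:bias}
|\E_P[\hat u\cdot F]|\le CNe^{-m}.
\end{equation}

The likelihood ratio factors as
\begin{equation}\label{eq:ratio}
\frac{dP_*}{dP}=\prod_j\{1+a_j(y_j-\mu_j)\},\qquad
a_j=\frac{\tanh(z_j\cdot u+b_j)-\mu_j}{\sigma_j^2}=\theta_jb_j,
\end{equation}
where $e^{-2|b_j|}\le\theta_j\le e^{2|b_j|}$. The ratio is at most $e^{CN_1}$.
Its variance is $\prod_j(1+a_j^2\sigma_j^2)-1\le CN^2e^{CN_1}$. Consequently
\begin{equation}\label{eq:crude}
|H|\le CN^2e^{CN_1}+CNe^{-m},\qquad\E_{P_*}\psi_j^2\le Ce^{CN_1}.
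\end{equation}
The first bound also holds for a discarded block, where $H=0$. The second bound
and \eqref{eq:expmom} give $\E\|g\|_F^2\le CLqd=Cpd$.

\emph{Step 3: the signal survives on a good block.} For a vector $b$ write
$T_b=\sum_jb_j(y_j-\mu_j)$. By (iii) and orthogonality, the terms of degree at
least two in the expansion of \eqref{eq:ratio} have total $L^2$ norm at most
$CN/k$. The objective defining $\hat u$ is $ck$-strongly concave, with gradient
$\bar S-\E_PS$ at $u$. Hence $\E_P|\hat u-u|^2\le C/k$, and
$\|\hat u-u\|_4\le Ck^{-1/4}$ by boundedness. Since $\|T_a\|_4\le CN$,
H\"older's inequality and \eqref{eq:bias} yield
\begin{equation}\label{eq:H}
H=\E_P[T_a\,(I-\Pi)T_b]+o(N^2)+O(Ne^{-m}).
\end{equation}

Let $R_b$ be the residual of the linear regression of $T_b$ on $S$ under $P$. As
$\Pi$ fixes affine functions of $S$, we have $(I-\Pi)T_b=R_b-\Pi R_b$. We show
that
\begin{equation}\label{eq:survive}
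\|\Pi R_b\|_2=o(|b|).
\end{equation}
Take $|b|=1$ and apply Lemma~\ref{lem:res} to $R_b$ and $Z=(S-\E_PS)/\sqrt k$,
with $\Lambda=m^2\sqrt k$, $\ell=k^{-3/2}$ and degree $m+2r$. Its condition on
the degree holds because $k/m\to0$. To check its Fourier conditions, use the
frequency $\xi$ of $S$, so that $|\xi|\le m^2$ and the integrals acquire a
factor $k^{r/2}$.

By Lemma~\ref{lem:fourier}, the range $|\xi|\le c_0$ contributes $O(1)$ to the
first integral. It contributes $O(1/k)$ to the second, because $R_b$ is
uncorrelated with $S$. For the other frequencies use (ii) and
$|\E_Pe^{\ii xy_j}|^2=1-\sigma_j^2\sin^2x$. They contribute at most
$k^Cm^{2r}e^{-ck}=o(1)$ when $C_1$ is large.

Now let $f$ be in the range of $\Pi$, with $\|f\|_2=1$. Clip $f$ to $[-A,A]$ and
divide by $A$. The result is a simple function of $Z$ in the sense of
Lemma~\ref{lem:res}, since the faces of a cube lie in a hypersurface of degree
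$2r$. Therefore
\[
|\E_PR_bf|\le A\cdot o(1)+\|R_b\|_4\,P(|f|>A)^{1/4}\le A\cdot o(1)+CA^{-1/2}.
\]
As $A$ is arbitrary, this is $o(1)$ uniformly in $f$. Together with
$\E_{P'}(\Pi R_b)^2=\E_{P'}R_b\Pi R_b$ and \eqref{eq:flat}, it proves
\eqref{eq:survive}.

The main term in \eqref{eq:H} is thus $Q(a,b)+o(N^2)$, where
$Q(a,b)=\E_PR_aR_b$. Let $e$ be the coordinate vector of the largest term in
(iii), and write $b=b'+b_*e$ with $b'\perp e$. By \eqref{eq:ratio} and (iii),
$a=b'+\theta b_*e+O(N/k)$ with $c\le\theta\le C$. The projection of $T_e$ on the
linear functions of $S$ has norm $O(k^{-1/2})$, so $Q(b',e)=O(Nk^{-1/2})$. Hence
\[
Q(a,b)=Q(b',b')+\theta b_*^2Q(e,e)+o(N^2)\ge cQ(b,b)-o(N^2).
\]
With $x=\Delta u$, we conclude that on a good block
\begin{equation}\label{eq:good}
H\ge c\min_{\beta\in\R^r}\sum_j\tau_j^2(x_j-w_j\cdot\beta)^2-o(N^2)-CNe^{-m}.
\end{equation}

\emph{Step 4: averaging.} Let $\tilde x=x-W\beta_0$ be the least squares
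residual for the weights $\E\tau_j^2\asymp q$. Since $W_0^Tx=0$, we have
$W_0^T\tilde x=-d\beta_0$. So $|\beta_0|\le|\tilde x|/\sqrt d$ and
$|x|\le(1+B)|\tilde x|$.

The vector $\zeta=\sum_j\tau_j^2\tilde x_jw_j$ has mean zero and
$\E|\zeta|^2\le Cq|\tilde x|^2$. On a good block the minimum in \eqref{eq:good}
is at least $\sum_j\tau_j^2\tilde x_j^2-C|\zeta|^2/k$. By Step 1, its
expectation over good blocks is at least $cq|\tilde x|^2\ge c'q|\Delta u|^2$.

For the other blocks use \eqref{eq:crude}. Expand $N^2$ and condition its $j$th
term on $\tau_j$. Step 1, \eqref{eq:expmom} and the Cauchy--Schwarz inequality
give $\E[N^2e^{CN_1};\text{not good}]=o(q\|\Delta\|_F^2)$. Therefore
\[
\E H\ge cq|\Delta u|^2-o(q\|\Delta\|_F^2)-C\sqrt q\,e^{-m}\|\Delta\|_F .
\]
Sum over the $L$ labels, using $Lq=p$ and $L\sqrt q\le p\sqrt d$.
\end{proof}

\paragraph{Completion of the proof.}
Given the past, the next row is uniform among the unused rows of the second
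half. By the choice in step 2, their factors always have second moment at least
$cI$. Suppose that $V_*\in\mathcal K$ at some stage. Then
Proposition~\ref{prop:drift} applies throughout that stage. For suitable $c_1$
and all large $m_0$, it gives
\[
\E[\langle g,\Delta\rangle\mid\text{past}]\ge c_1p\|\Delta\|_F^2-Cpd\,e^{-2m}.
\]
Let $E_l$ be the expectation of $\|W-V_*\|_F^2/d$ after $l$ updates, given the
start of the stage. Projection onto $\mathcal K$ does not increase the distance
to $V_*$, so
\[
E_l\le\frac{l-1}{l+1}E_{l-1}+\frac{Ce^{-2m}}{l+1}+\frac{C}{p(l+1)^2}.
\]
Multiplying by $l(l+1)$ and summing gives $E_l\le C\{e^{-2m}+1/(pl)\}$.

By \eqref{eq:gauge}, $V_*\in\mathcal K$ at the first stage. Each stage has at
least $cn/\log m_*$ rows, and the next degree is at most $2m$. By Markov's
inequality, the probability that $V_*\notin\mathcal K$ at some later stage is at
most
\[
C\sum_{m\ge m_0}m^8e^{-2m}+\frac{Cm_*^8\log m_*}{np}\le\frac\delta4,
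\]
for $m_0$ large and the exponent $c$ in the theorem small. The last stage has
$cn$ rows. One more use of Markov's inequality, with $\sigma_r(V_*)^2\ge d$,
finishes the proof. \qed

\subsection*{Proofs of Proposition \ref{prop:generic} and Corollary
\ref{cor:unknown}}

Let $X,X'\sim h_j$ be independent. Then
$1-|\hat h_j(\xi\cdot v)|^2=\E\{1-\cos((X-X')\,\xi\cdot v)\}$, and
$|X-X'|\ge c$ with probability at least $c$. Outside any neighborhood of zero,
the characteristic function of a density has modulus bounded away from one. So
for some $\alpha>0$ the mean of this quantity over $v$ is at least $3\alpha$,
for all $|\xi|\ge1$. It is also $C$-Lipschitz in $\xi$. Hoeffding's inequality
on a net of constant mesh in $\{1\le|\xi|\le e^{cd}\}$ proves the proposition.

For the corollary, pair the rows at random, and let the entry of the partner
$i'$ play the role of $X'_{ij}$. By Lemma~\ref{lem:sign} we obtain
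\eqref{eq:sign} with factors $u_i-u_{i'}$ and sampling probabilities in
$[p^2,\kappa^2p^2]$. By Chebyshev's inequality these factors have second moment
at least $\lambda I$ with probability $1-O(1/n)$. The preceding proof used the
types only through Lemma~\ref{lem:sign}, so it applies with $2\gamma$ in place
of $\gamma$. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}(a)}

In both parts $o(1)$ refers to $d\to\infty$, and constants may depend on $p$ and
$\eps$. The $s$ count and continuous columns come first. Note that
$\log M\asymp d$. Put $\eps_1=\eps/(2r)$.

Work on the event of Proposition~\ref{prop:generic}, where $V^TV\succeq cdI$.
For a small $c_2$, Theorem~\ref{thm:upper} proves the claim when
$\log n\le e^{c_2d}$. Assume then that $\log n>e^{c_2d}$. With
$m_*=\lfloor e^{c_2d}\rfloor$, the same theorem provides $\widetilde V$ such
that, with probability $1-\delta/2$,
\[
D(\widetilde V,V)\le\rho_0:=\exp(-e^{c_2d}/2).
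\]

\paragraph{The estimator.}
Let $h=\bigotimes_jh_j$. The empirical measure of the fully observed rows,
normalized by $n$, has expectation $\Phi_\Gamma(V^Tx)\,h(dx)$, where
\[
\Phi_\Gamma(z)=\int e^{u\cdot z}\,\Gamma(du),\qquad
\Gamma=\frac1n\sum_i\Bigl(\prod_j\pi_{ij}e^{-G_j(\Theta_{ij})}\Bigr)\delta_{u_i}.
\]
The measure $\Gamma$ lives on $\{|u|\le\gamma\}$, has mass at most $e^{Cd}$, and
satisfies $\int uu^Td\Gamma\succeq e^{-Cd}I$. Call $(V',\Gamma')$
\emph{admissible} if $\Gamma'$ has these three properties, $|v_j'|\le1$,
$\sigma_r(V')\ge1$ and $D(V',\widetilde V)\le\rho_0$.

Let $\mathcal B_K$ be the product of the following sets: the support of each
finite column, $\{0,\dots,K-1\}$ for each count column, and $[1,d+1]$ for each
continuous column. Let $\varpi_K$ be the uniform law on $\mathcal B_K$, and put
$K_*=\lceil(\log n)^{1-\eps_1}\rceil$. Since $d\le C\log\log n$,
Example~\ref{ex:types} gives $d\varpi_{K_*}/dh\le n^{o(1)}$.

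Consider the functions on $\mathcal B_{K_*}$ that are arbitrary in the discrete
coordinates and polynomial of degree at most $(\log n)^2$ in each continuous
one. By Taylor's theorem, one of them is uniformly within $1/n$ of
$\Phi_\Gamma(V^Tx)$. Indicators times Legendre polynomials give an orthonormal
basis $(e_l)$ of this space in $L^2(\varpi_{K_*})$, whose size and sup norms are
at most $(\log n)^C$. The $l$th coefficient of $\Phi_\Gamma(V^Tx)$ is estimated
without bias by integrating $e_l\,d\varpi_{K_*}/dh$ against the empirical
measure. The standard deviation is at most $n^{-1/2+o(1)}$. So with probability
$1-o(1)$ the resulting series estimate $\widehat\Phi$ satisfies
\[
\sup_{x\in\mathcal B_{K_*}}|\widehat\Phi(x)-\Phi_\Gamma(V^Tx)|\le\eta/2,
\qquad\eta=n^{-1/2+\eps/4}.
\]
We output the first component of an admissible pair that satisfies the same
inequality. It remains to show that, for typical $V$, an admissible pair with
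\begin{equation}\label{eq:close}
\sup_{x\in\mathcal B_{K_*}}|\Phi_{\Gamma'}(V'^Tx)-\Phi_\Gamma(V^Tx)|\le\eta
\end{equation}
has $D(V',V)\le n^{-1+\eps}$.

\paragraph{Normalization.}
Condition on $v_1,\dots,v_s$, which are almost surely linearly independent.
Change the basis of $\R^r$ so that they are the first $s$ coordinate vectors.
Constants below may depend on this change. The estimator does not, so bounded
convergence removes the conditioning at the end.

Let $\sigma_j^2$ be the variance of the uniform law on the support of column
$j>s$. Let $v_j''$ denote the last $r-s$ coordinates of $v_j$. Define
\[
\mathcal Lb=\Bigl(b_1,\dots,b_s,\ \sum_{j>s}\sigma_j^2b_jv_j''\Bigr)\in\R^r
\qquad(b\in\R^d).
\]
The matrix $\mathcal LV$ is block triangular with bounded inverse. Replace $V'$
by $V+\Delta=V'(\mathcal LV')^{-1}\mathcal LV$, and transform $\Gamma'$
accordingly. Then $\mathcal L\Delta=0$. Because $D(V',V)\le4\rho_0$, this change
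of basis and its inverse have norm at most $d^C$, and
$\rho:=\|\Delta\|\le d^C\sqrt{\rho_0}$. Also $D(V',V)\le\rho^2$ for large $d$.

Suppose, for a contradiction, that $\rho>n^{-1/2+\eps/2}$. Let $m$ be the power
of two with $m\le\log(1/\rho)<2m$. Then
\begin{equation}\label{eq:range}
e^{c_2d}/10\le m\le\log n\le M^{1/(r-s)-\eps},\qquad\eta/\rho\le e^{-\eps m/4}.
\end{equation}
Put $K=\lceil m^{1-\eps_1}\rceil\le K_*$, and let $x\sim\varpi_K$ and $S=V^Tx$.
Since $\mathcal L\Delta=0$, we can write $\Delta^T(x-\E x)=\Omega^TR$. Here
$\Omega$ is an $r\times r$ matrix with $\|\Omega\|\asymp\rho$, and
$R_1,\dots,R_r$ are orthonormal centered linear forms in the finite columns,
uncorrelated with the last $r-s$ coordinates of $S$.

\paragraph{Fourier estimates.}
Let $A=\operatorname{diag}(A_1,\dots,A_r)$, where $A_a=K$ if column $a$ is a
count, $A_a=d$ if it is continuous, and $A_a=\sqrt d$ for $a>s$. We claim that
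Lemma~\ref{lem:res} applies with $\beta=o(1)$ to $Z=A^{-1}(S-\E S)$, with
$\Lambda=md$, $\ell=1$, degree $6m$, and any of the variables $R_a$ or
$R_aR_b-1_{a=b}$. Only the Fourier conditions need checking.

Let $Q$ be one of these variables or the constant $1$. Write
$S_0=\sum_{j>s}v_jx_j$, and let $\chi_j$ be the characteristic function of
$x_j$. The integral to be bounded is
\begin{equation}\label{eq:I}
\det A\int_{|A\xi|\le\Lambda}\ \prod_{a\le s}|\chi_a(\xi_a)|^2\;
|\E Qe^{\ii\xi\cdot S_0}|^2\,d\xi .
\end{equation}
For $a\le s$ we have $|\chi_a(t)|\le\min\{1,C/(A_a|t|)\}$. This holds for all
$t$ in a continuous column. In a count column it holds for $|t|\le\pi$, and
$\chi_a$ is $2\pi$-periodic. Hence $A_a\int_{-t_0}^{t_0}|\chi_a|^2$ is at most
$C$ in the first case and $C(1+t_0)$ in the second.

On $|\xi|\le c_0$ use Lemma~\ref{lem:fourier}. For $Q=1$ the contribution to
\eqref{eq:I} is $O(1)$. For the other $Q$ it is $O(d^{-1/2})$, because
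$|\operatorname{Cov}(R_b,\xi\cdot S_0)|^2\le Cd\sum_{a\le s}\xi_a^2$ and
\[
A_a\int_{-c_0}^{c_0}d\,t^2|\chi_a(t)|^2e^{-cdt^2}\,dt\le C\sqrt d/A_a
\le Cd^{-1/2}\qquad(a\le s).
\]

On $|\xi|>c_0$, for any fixed $\upsilon\in(0,1)$, the same lemma gives
\[
|\E Qe^{\ii\xi\cdot S_0}|^2\le Cd^2\upsilon^{-2}
\prod_{j>s}\bigl(|\chi_j(\xi\cdot v_j)|^2+\upsilon\bigr).
\]
The right side depends on neither $Q$ nor $\Delta$. The mean of
$|\chi_j(\xi\cdot v_j)|^2$ over $v_j$ is at most $1-c$. By the
Riemann--Lebesgue lemma it tends to $1/M_j$ as $|\xi|\to\infty$. For small
$\upsilon$, the mean of the product is therefore at most $e^{-cd}$, and at most
$M^{-1+\eps_1}$ once $|\xi|$ exceeds a large constant. The mean over $V$ of the
resulting bound on this part of \eqref{eq:I} is at most
\[
d^C\bigl\{e^{-cd}+M^{-1+\eps_1}\Lambda^{r-s}(\Lambda/K)^s\bigr\}
\le d^{C'}\bigl(e^{-cd}+M^{-\eps/2}\bigr),
\]
by \eqref{eq:range}. There are $O(d)$ possible values of $m$. By Markov's
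inequality, with probability $1-o(1)$ over $V$ the claim holds for all of them
and all $\Delta$.

\paragraph{The contradiction.}
On $\mathcal B_K$ we have $|S|\le CK$. The measures $\Gamma,\Gamma'$ now live on
a ball of radius $d^C$, and $d^CK=o(m)$. So on the ball of radius $CK+1$, the
functions $\Phi_\Gamma,\Phi_{\Gamma'}$ and their first two derivatives are at
most $e^{o(m)}$, and $\nabla^2\Phi_{\Gamma'}\succeq e^{-o(m)}I$. Their Taylor
polynomials of degree $m$ approximate them there, with two derivatives, to
within $e^{-4m}\le\rho^2$.

Let $\phi$ be the gradient of the Taylor polynomial of $\Phi_{\Gamma'}$, and put
$g=\Omega\phi$. Expand $\Phi_{\Gamma'}(S+\Delta^Tx)$ to first order in
\eqref{eq:close}. We obtain a polynomial $f$ of degree at most $m$ with
\begin{equation}\label{eq:relation}
|g(S)\cdot R-f(S)|\le\eta+e^{o(m)}\rho^2\qquad\text{on }\mathcal B_K .
\end{equation}

Let $e$ be a leading right singular vector of $\Omega$, so that
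$|g|\ge c\rho\,|e\cdot\phi|$. The polynomial $e\cdot\phi$ increases in direction
$e$ at rate at least $e^{-o(m)}$. Hence $|e\cdot\phi(S)|\ge e^{-o(m)}/\Lambda$
unless $S$ is within $1/\Lambda$ of its zero set. That event has probability
$o(1)$ by Lemma~\ref{lem:res}, because $A^{-1}$ is a contraction. So
$|g(S)|\ge\rho e^{-o(m)}$ with probability $1-o(1)$.

Put $\vartheta=g/|g|$ and $F=f/|g|$, both zero where $g=0$, and let
$H=\vartheta(S)\cdot R$. By \eqref{eq:range} and \eqref{eq:relation},
$H-F(S)\to0$ in probability. Let a bar denote clipping to $[-A_0,A_0]$, for a
large constant $A_0$.

The functions $\vartheta_a\vartheta_b$ and $\vartheta_a\bar F/A_0$ are simple of
degree $6m$. Indeed, they are continuous where $|g|^2\ne0$. At level $t$ the
first satisfies $g_ag_b=t|g|^2$, and the second satisfies $g_af=tA_0|g|^2$ or
$g_a^2=t^2|g|^2$. Lemma~\ref{lem:res} now gives
\[
\E H^2=\E|\vartheta(S)|^2+o(1)=1+o(1),\qquad\E H\bar F(S)=o(1).
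\]
On the other hand, $\E H^4\le\E|R|^4\le C$, and so
\[
\E H\bar F(S)=\E H\bar H+o(1)\ge\E H^2-\E H^4/A_0^2+o(1)\ge1/2 .
\]
This contradiction proves (a). \qed

\subsection*{Proof of Theorem \ref{thm:sharp}(b)}

Put $a=1/(r-s)$. Condition on $v_1,\dots,v_s$ and rotate them into the first $s$
coordinates. Write $u=(u',u'')\in\R^s\times\R^{r-s}$, and similarly
$v_j=(v_j',v_j'')$. For a pattern $x$ of the finite columns let
$z_x=\sum_{j>s}x_jv_j''$. Let $\mu$ be the uniform law on the cube
$[-\gamma/\sqrt r,\gamma/\sqrt r]^r$.

Call $V$ \emph{regular} if the conclusion of Lemma~\ref{lem:dual} holds for the
points $z_x$, with $\eps/4$ in place of $\eps$ and with functions $\phi_x$
supported in the $u''$-section of this cube. This has probability $1-o(1)$.

\paragraph{Matching the law of a row.}
Let $V$ be regular. Let $V^\circ$ differ from $V$ only in row $d$, by $O(\eta)$,
where $\eta=\exp(-M^{a+\eps/2})$. The finite columns have conditional law
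\[
p_V(x\mid u)=\omega_x(u')\,e^{u''\cdot z_x-G(u)},\qquad
G(u)=\sum_{j>s}G_j(u\cdot v_j),
\]
with $\omega_x(u')\ge e^{-Cd}$ and $|G(u)|\le Cd$. Integrating over the section
of the cube, define
\[
\phi(u)=e^{G(u)}\sum_x\frac{\phi_x(u'')}{\omega_x(u')}
\int\{p_{V^\circ}(x\mid u',w)-p_V(x\mid u',w)\}\,dw .
\]
Then $|\phi|\le e^{Cd}\exp(M^{a+\eps/4})\,\eta\le1/2$. For every $x$ and $u'$,
\[
\int p_V(x\mid u)\{1+\phi(u)\}\,du''=\int p_{V^\circ}(x\mid u)\,du'' .
\]
Summing over $x$ shows that $(1+\phi)\mu$ is a probability law with the same
$u'$-marginal as $\mu$. The first $s$ columns depend on $u$ only through $u'$.
So a full row has the same law under $(V,(1+\phi)\mu)$ as under $(V^\circ,\mu)$.

\paragraph{From equal laws to a lower bound.}
Fix an integer $N$. Draw $V^\circ$ from the generic law, and obtain
$V_1,\dots,V_N$ by adding $\eta,2\eta,\dots,N\eta$ to one fixed entry of its
last row. Translation is continuous in $L^1$, so the law of each $V_l$ is within
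$o(1)$ of the generic law in total variation. With probability $1-o(1)$, every
$V_l$ is therefore regular, has rows in the unit ball, and satisfies
$V_l^TV_l\succeq cdI$.

Row $d$ then has leverage $O(1/d)$, which gives $D(V_l,V_{l'})\ge c\eta^2/d$ for
$l\ne l'$. Hence the events $\{D(\widehat V,V_l)<\exp(-M^{a+\eps})\}$ are
disjoint.

For each $l$, draw the $u_i$ independently from the law constructed above for
$V_l$. The data have the same law for all $l$, so at most one of these events
has probability above $1/2$. Each factor law has second moment at least
$\gamma^2I/(6r)$, so Assumption~\ref{a:factor} holds with probability at least
$0.9$ when $n\ge n_0$. For all but at most one $l$, some $U$ satisfying that
assumption thus has failure probability at least $0.4$. Averaging over $l$, the
loadings with no such $U$ have probability at most $1/N+o(1)$. As $N$ is
arbitrary, (b) follows. \qed

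\section*{Appendix B: Technical Lemmas}

\begin{lem}\label{lem:sign}
For a large constant $T$, the pairs $(t_{ij},Y_{ij})$ are independent and
satisfy \eqref{eq:sign}. There are measures $\nu_j$ on $(0,T]$, of mass at most
one, such that the law of $t_{ij}$ dominates $cp\nu_j$, $\int t^2d\nu_j\ge c$,
and $\Psi_V(\xi)\ge\alpha/4$ for $1\le|\xi|<\Lambda(V)$. If $X'_{ij}$ is instead
the entry of a partner row $i'$, the same holds with $\Theta_{ij}-\Theta_{i'j}$
and $p^2$ in place of $\Theta_{ij}$ and $p$.
\end{lem}

\begin{proof}
Let $X,X'$ have natural parameters $\theta,\theta'$. Given their unordered
values $x>x'$, the two orderings have odds $e^{(\theta-\theta')(x-x')}$. This is
\eqref{eq:sign}.

Let $\mathcal E$ be the event that both values are within $T$ of $G_j'(0)$. On
it, their joint density with respect to $h_j\otimes h_j$ is at least
$\exp(-2\gamma T-\gamma^2U_\gamma^2)$. Let $\nu_j$ be the image of
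$h_j\otimes h_j$, restricted to $\mathcal E\cap\{x\ne x'\}$, under $|x-x'|/2$.

By Assumption~\ref{a:curv}, $h_j$ has variance at least $L_\gamma^2$ and
uniformly exponential tails about its mean. For large $T$ we therefore have
$\int t^2d\nu_j\ge L_\gamma^2/4$ and
$(h_j\otimes h_j)(\mathcal E^c)\le\alpha/4$. The latter gives
$\int2\sin^2(t\omega)\,\nu_j(dt)\ge1-|\hat h_j(\omega)|^2-\alpha/2$ for all
$\omega$.
\end{proof}

Call $\mathcal Z\subset\R^r$ \emph{thin} of degree $m$ and side $\ell$ if, within
each closed cube of some grid of side $\ell$, it lies in the zero set of a
nonzero polynomial of degree at most $m$. Call $F:\R^r\to[-1,1]$ \emph{simple}
if the boundary of $\{F>t\}$ is thin for almost every $t$.

\begin{lem}\label{lem:res}
Let $Z\in\R^r$ and $R\in\R$ be random, with $\E|Z|^2\le C_0$ and $\E R^4\le C_0$.
Suppose that $\ell\le1\le m$ and
\[
\int_{|\xi|\le\Lambda}|\E e^{\ii\xi\cdot Z}|^2d\xi\le C_0,\qquad
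\int_{|\xi|\le\Lambda}|\E Re^{\ii\xi\cdot Z}|^2d\xi\le\beta,\qquad
\frac m{\ell\Lambda}\le\beta .
\]
For every thin $\mathcal Z$ and simple $F$ of degree $m$ and side $\ell$, both
$\P\{\operatorname{dist}(Z,\mathcal Z)\le1/\Lambda\}$ and $|\E RF(Z)|$ are at
most $\omega(\beta)$. Here $\omega$ depends only on $r$ and $C_0$, and
$\omega(\beta)\to0$ as $\beta\to0$.
\end{lem}

\begin{proof}
Let $\zeta$ be an independent vector with a fixed law whose characteristic
function vanishes outside the unit ball. Put $\tilde Z=Z+\zeta/\Lambda$. By
Plancherel's theorem, its density $f_0$ has $\int f_0^2\le C_0$, and
$f_1(z)=\E[R\mid\tilde Z=z]f_0(z)$ has $\int f_1^2\le\beta$.

We use Wongkew's theorem \cite{wongkew}. Take the zero set of a nonzero
polynomial of degree at most $m$, intersected with a ball of radius $\varrho$.
Its $t$-neighborhood has volume at most $C_r\sum_{j=1}^r(mt)^j\varrho^{r-j}$.
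Fix $A\ge1$ and let $\beta\le1/(2A)$. Summing over cubes, the
$2A/\Lambda$-neighborhood of $\mathcal Z$ meets the ball of radius $A$ in volume
at most $CA^{r+1}\beta$.

Let $\mathcal E=\{|Z|\le A/2,\ |\zeta|\le A\}$. On $\mathcal E$, if $Z$ is within
$A/\Lambda$ of $\mathcal Z$, then $\tilde Z$ lies in the set just described. By
the Cauchy--Schwarz inequality,
\[
\P\{\mathcal E,\ \operatorname{dist}(Z,\mathcal Z)\le A/\Lambda\}
+\P(\mathcal E^c)\le C(A^{r+1}\beta)^{1/2}+\P(\mathcal E^c)=:\omega_0 .
\]
This bounds the first quantity in the lemma.

If exactly one of $Z,\tilde Z$ lies in $\{F>t\}$, the segment between them meets
the boundary of that set. Integrating over $t\in[-1,1]$ gives
$\E|F(Z)-F(\tilde Z)|\le2\omega_0$. Hence
\[
|\E RF(Z)|\le C\omega_0^{1/2}+\int_{|z|\le A}|f_1|
\le C\omega_0^{1/2}+C(A^r\beta)^{1/2}.
\]
Let $\beta\to0$ and then $A\to\infty$.
\end{proof}

\begin{lem}\label{lem:fourier}
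Let $y_1,\dots,y_N$ be independent, centered and bounded by $C$, with variances
at least $c$ and characteristic functions $\chi_j$. Suppose that $N\le Ck$,
$|z_j|\le C$ and $\sum_jz_jz_j^T\succeq ckI$. Let $S=\sum_jz_jy_j$, and let
$R,R'$ be linear forms in $y$ of variance at most $C$. Let $Q$ be $R$ or
$RR'-\E RR'$. There is a constant $c_0\in(0,1)$ such that, for $|\xi|\le c_0$,
\[
|\E e^{\ii\xi\cdot S}|\le e^{-c'k|\xi|^2},\qquad
|\E Qe^{\ii\xi\cdot S}|\le
C'\bigl(|\operatorname{Cov}(R,\xi\cdot S)|+k^{-1/2}\bigr)e^{-c'k|\xi|^2}.
\]
For every $\xi$, both quantities are at most
$C'k\max_{|I|\le2}\prod_{j\notin I}|\chi_j(\xi\cdot z_j)|$.
\end{lem}

\begin{proof}
Write $R=\sum b_jy_j$ and $R'=\sum b_j'y_j$, where $|b|$ and $|b'|$ are bounded.
The last assertion follows by expanding $Q$. The cumulant functions $K_j$ of the
$y_j$ are analytic and uniformly bounded on a fixed disc about zero, and their
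second order expansion gives the first bound. With $\chi=\E e^{\ii\xi\cdot S}$,
\[
\E Re^{\ii\xi\cdot S}=\chi\,m_R,\qquad
\E RR'e^{\ii\xi\cdot S}=\chi\Bigl(m_Rm_{R'}
+\sum_jb_jb_j'K_j''(\ii\xi\cdot z_j)\Bigr),
\]
where
$m_R=\sum_jb_jK_j'(\ii\xi\cdot z_j)
=\ii\operatorname{Cov}(R,\xi\cdot S)+O(\sqrt k|\xi|^2)$.
Also $m_{R'}=O(\sqrt k|\xi|)$, and the last sum is $\E RR'+O(|\xi|)$. Powers of
$\sqrt k|\xi|$ are absorbed by decreasing $c'$.
\end{proof}

\begin{lem}\label{lem:dual}
Let $v_1,\dots,v_d$ be independent, with uniformly bounded densities on the unit
ball of $\R^e$. Let $x$ range over $\prod_j\{0,\dots,M_j-1\}$, where
$2\le M_j\le C_0$, and put $z_x=\sum_jx_jv_j$ and $M=\prod_jM_j$. Fix $\eps>0$
and a cube centered at zero. With probability $1-o(1)$ as $d\to\infty$, there
are functions $\phi_x$ supported in the cube such that
\[
\int\phi_x(u)\exp(u\cdot z_{x'})\,du=1_{x=x'},\qquad
\sup|\phi_x|\le\exp(M^{1/e+\eps}).
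\]
\end{lem}

\begin{proof}
Take patterns $x,x^1,\dots,x^l$ whose differences $x^i-x$ are linearly
independent. Some $l\times l$ minor of these differences is a nonzero integer.
Conditioning on the $v_j$ outside that minor gives
\[
\P\{|z_{x^i}-z_x|\le t\text{ for all }i\}\le(Ct^e)^l .
\]
A union bound with $l=1$ shows that the points are $M^{-3}$-separated, with
probability $1-o(1)$. Next take $t=M^{-1/e-\eps/4}$ and a fixed $l>8/\eps$. Then
$M^{l+1}(Ct^e)^l\to0$. An affine space of dimension $l-1$ contains at most
$C_0^{l-1}$ patterns. So with probability $1-o(1)$ each $z_x$ has at most
$C_0^{l}$ other points within distance $t$.

Let $\varrho=Cd$ bound the diameter of the points. Let $T_m$ be the Chebyshev
polynomial of degree $m=\lceil M^{1/e+\eps/2}\rceil$, and set
\[
Q_x(z)=\frac{T_m\bigl(1+(t^2-|z-z_x|^2)/\varrho^2\bigr)}{T_m(1+t^2/\varrho^2)}
\prod_{0<|z_{x'}-z_x|\le t}\frac{|z-z_{x'}|^2}{|z_x-z_{x'}|^2}.
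\]
Then $Q_x(z_x)=1$, and $Q_x$ vanishes at the other points within distance $t$.
Since $T_m(1+t^2/\varrho^2)\ge2^{mt/\varrho-1}$, at all remaining points
$|Q_x|\le M^C2^{-mt/\varrho}\le1/(2M)$.

The matrix $(Q_x(z_{x'}))$ therefore has an inverse with absolute row sums at
most two. Combining the $Q_x$ with this inverse gives polynomials $P_x$ with
$P_x(z_{x'})=1_{x=x'}$. They have degree at most $3m$ and coefficients at most
$M^{Cm}$.

Let $b$ be the $(3m+2)$-fold convolution of the uniform density on the given
cube shrunk by the factor $3m+2$. It is supported in the cube, and its
derivatives of order at most $3m$ are bounded by $(Cm)^{3m+e}$. Its Laplace
transform $\tilde b(z)=\int\exp(u\cdot z)b(u)\,du$ is at least one, by Jensen's
inequality. Integration by parts shows that
$\phi_x=P_x(-\partial)b/\tilde b(z_x)$ has the required integrals. Finally,
$\sup|\phi_x|\le M^{Cm}\le\exp(M^{1/e+\eps})$ for large $d$.
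\end{proof}

\end{document}
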